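\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\ZZ}{\mathbb Z}
\newcommand*{\RR}{\mathbb R}
\newcommand*{\DD}{\mathbb D}

\begin{document}

\title{Exactly orthonormal tall-skinny bases\\ with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known bounds on the orthogonality of a basis computed in the inner product of a matrix \(B\) depend on the conditioning of \(B\).
We determine the accuracy that must be given up to make the stored basis exactly orthonormal.
Let \(B\) be an \(n\times n\) positive definite integer matrix, and let \(n/k\) exceed a large absolute constant.
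Suppose that some \(k\) dyadic vectors are \(B\)-orthonormal, which we show to be a congruence condition on \(B\).
Once \(t\) exceeds a constant multiple of \(\log(n\norm B_2)\), every real \(n\times k\) matrix then has an approximate QR factorization whose orthonormal factor has \(t\) fractional bits and no loss of orthogonality, with relative residual \(O(k\norm B_2^{5/4}2^{-t/2})\).
The exponent \(1/2\) is optimal for every \(B\).
The result follows from a strong approximation theorem for the integer equation \(Z\trans BZ=T\), which reaches the scale obtained by Sardari for a single column.
Given a dyadic initial orthonormal basis with \(25k^2t\) columns, a deterministic polynomial time algorithm attains the same exponent, with a larger prefactor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a symmetric positive definite matrix \(B\in\RR^{n\times n}\) and a matrix \(X\in\RR^{n\times k}\) of any rank, where \(k\leq n\).
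For a matrix \(Y\) with \(n\) rows we write \(\norm Y_B=\norm{B^{1/2}Y}_2\).
A computed QR factorization \(X\approx\hat QR\), with \(R\) upper triangular, is judged by its \emph{loss of orthogonality} and its \emph{relative residual},
\[
\norm{\hat Q\trans B\hat Q-I_k}_2
\qquad\text{and}\qquad
\norm{X-\hat QR}_B/\norm X_B.
\]
A matrix \(B\) stored in binary becomes integral after multiplication by a power of four, and this only rescales \(\hat Q\) by a power of two.
We therefore assume throughout that \(B\in\ZZ^{n\times n}\), and put \(\beta=\norm B_2\geq1\).
The set of numbers with \(t\) fractional bits is \(\DD_t=2^{-t}\ZZ\).
A matrix is \emph{dyadic} if its entries lie in some \(\DD_t\).

Several algorithms make the loss of orthogonality insensitive to the conditioning of \(X\).
For reorthogonalized Gram--Schmidt and preconditioned Cholesky-QR it is bounded by a multiple of the unit roundoff times \(\norm B_2\norm{\hat Q}_2^2\), and this last product can be as large as \(\kappa_2(B)\)~\cite{LL2014,RTSK2012}.
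Shao~\cite{Shao2021}, building on Trefethen~\cite{Trefethen2010}, made Householder orthogonalization practical in this setting by observing that an orthonormal basis of any \(k\)-dimensional subspace is enough to start it.
A two-stage variant appears in~\cite{HS2026}.
The dependence on \(B\) remains, and the experiments in~\cite{Shao2021} exhibit a loss proportional to \(\kappa_2(B)\).

Shao's Theorem~3 traces the loss to two sources, the error of the initial basis and the normalization errors of the Householder vectors.
If both vanished, the reflections would produce an exactly orthonormal basis for any \(B\).
However, multiplying \(k\) exact reflections can multiply the word length by a factor of order \(k\).
Schmutz's bound for rational approximations of orthogonal matrices~\cite{Schmutz2008} likewise has a bit length polynomial in the dimension.
This leads to our question: if one exact initial basis exists, can every \(X\) be orthogonalized exactly with \(t\) bits, and with what residual?

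We answer it for tall-skinny matrices.
Below, \(c\) is a large absolute constant.
\begin{enumerate}
\item
Let \(n\geq2ck\) and \(t\geq c\log_2(2n\beta^3)\), and suppose that \(U\trans BU=I_k\) has a dyadic solution.
Then every \(X\) admits \(\hat Q\in\DD_t^{n\times k}\) and a real upper triangular \(R\) with
\begin{equation}
\label{eq:summary}
\hat Q\trans B\hat Q=I_k,\qquad
\norm{X-\hat QR}_B\leq544\,k\beta^{5/4}\,2^{-t/2}\norm X_B.
\end{equation}
The existence of \(U\) is equivalent to finitely many congruences (Theorem~\ref{thm:qr}).
Neither \(\kappa_2(X)\) nor \(\kappa_2(B)\) enters, although \(\kappa_2(B)\) can be exponential in \(n\) for bounded \(\beta\).
\item
For every \(B\) with \(n\geq2\), some inputs force a residual of order \(2^{-t/2}\).
This is already so if the loss of orthogonality is only required to be a small multiple of \(2^{-t}\) (Theorem~\ref{thm:lower}).
\item
If an exact initial basis with \(b\) fractional bits and \(25k^2t\) columns is given, then a deterministic polynomial time algorithm attains exact orthogonality and residual \(\epsilon\) with \(t=2\log_2(1/\epsilon)+3b+O(\log(n\beta))\) (Theorem~\ref{thm:algorithm}).
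For \(B=I_n\) this only requires \(n\geq25k^2t\).
\end{enumerate}

Our main result, Theorem~\ref{thm:main}, is more general than~\eqref{eq:summary}.
It concerns integer solutions of
\begin{equation}
\label{eq:representation}
Z\trans BZ=T,\qquad Z\in\ZZ^{n\times k},
\end{equation}
where \(n\geq ck\) and \(T\) is large and not too ill-conditioned.
If one congruence is solvable, then every real solution lies within \(O(\norm T_2^{1/4})\) of an integer solution, with explicit dependence on \(k\) and \(B\).
The residue class of \(Z\) to a modulus \(q\leq\norm T_2^{1/8}\) can also be prescribed, subject to a congruence, at the cost of a factor \(q\).

Local--global principles for~\eqref{eq:representation} are known in much smaller codimension~\cite{EV2008,HKK1978}, but they give no rate of approximation.
For \(k=1\) and \(n\geq5\), Sardari~\cite{Sardari2019} obtained the distance \(T^{1/4+o(1)}\), with congruence conditions, and showed that the exponent is optimal.
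The spectral method of Ghosh, Gorodnik and Nevo~\cite{GGN2013} applies to general homogeneous varieties, but its exponents are not optimal even for spheres of high dimension; see~\cite{Sardari2019}.
For several columns, Sardari~\cite{Sardari2019b} related the distribution of solutions to Fourier coefficients of vector valued Siegel modular forms, and deduced optimal results for \(k=1\).
We know of no earlier result that reaches the scale \(\norm T_2^{1/4}\) for every real solution when \(k\geq2\).
Our proof uses no automorphic forms.
It adapts the idea of an auxiliary orthonormal set from~\cite{Shao2021,Trefethen2010}.
We construct an exactly orthogonal set of short integer vectors that is almost perpendicular to the target, and let it absorb the rounding error of the Gram matrix.

These results are theoretical.
The constant \(c\) from our proof exceeds \(10^6\), the algorithm uses exact integer arithmetic, and we do not propose it as a replacement for Householder orthogonalization in double precision.
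Only real matrices are treated.

Section~\ref{sec:gram} collects the arithmetic tools.
Section~\ref{sec:algorithm} gives the algorithm, assuming that an initial basis is available.
Section~\ref{sec:auxiliary} constructs an auxiliary basis for an arbitrary \(B\), and Section~\ref{sec:accuracy} states the resulting upper bounds and proves the lower bound.
Section~\ref{sec:conclusions} lists open questions, and the Appendix contains the proof of Theorem~\ref{thm:main}.

\section{Integer Gram matrices}
\label{sec:gram}

We write \(\norm\cdot_{\max}\) for the largest modulus of an entry, and \(e_i\) for the \(i\)th coordinate vector.
The invariant factors of \(B\), that is, the diagonal entries of its Smith normal form, are \(d_1\mid d_2\mid\dots\mid d_n\).
From here on, constants implied by \(O(\cdot)\) are absolute.

Besides Lagrange's four-square theorem, we use two published results.
\begin{description}
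\item[(W)]
There is an absolute constant \(c_{\mathrm W}\) with the following property.
Let \(a_1,\dotsc,a_{18}\) and \(a\) be positive integers with \(a>c_{\mathrm W}a_1\dotsm a_{18}\).
If \(\sum_ia_iy_i^2=a\) is solvable modulo every prime power, then it is solvable in integers.
This is a case of a theorem of Watson~\cite{Watson1960}; see also~\cite[(1.10) and Theorem~3]{BD2008}.
\item[(V)]
For a real matrix \(A\) with \(n\) columns, the successive minima of \(\ZZ^n\) in the norm \(\max\{\norm x_\infty,\norm{Ax}_\infty\}\) satisfy \(\lambda_1\dotsm\lambda_n\leq\det(I_n+A\trans A)^{1/2}\).
As in~\cite{BV1983}, this is Minkowski's second theorem combined with Vaaler's theorem~\cite{Vaaler1979} that an \(n\)-dimensional central section of a cube of side \(2\) has volume at least \(2^n\).
\end{description}

The first lemma factors an integer matrix with a dominant diagonal.
The use of triangular matrices of digits, followed by four squares, is due to Ducas, Galbraith, Prest and Yu~\cite{DGPY2020}.
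We prove the version that we need.

\begin{lemma}
\label{lem:gram}
Let \(\mu\geq k^3\), and let \(E\in\ZZ^{k\times k}\) be symmetric with \(\abs{E_{ij}}\leq\mu\) for \(i\neq j\) and \(E_{ii}\geq2^{11}k\mu\).
Then \(E=W\trans W\) for some \(W\in\ZZ^{7k\times k}\).
\end{lemma}
\begin{proof}
Choose a power of two \(\theta\) such that \(g=\theta^2\) satisfies \(8\sqrt{k\mu}\leq g<32\sqrt{k\mu}\).
Then \(g\geq8k^2\) and \(\mu\leq g^2/(64k)\).
We construct, row by row, upper triangular integer matrices \(W_0\), \(W_1\), \(W_2\) with constant diagonals \(1\), \(\theta\), \(g\).
Their off-diagonal entries will have moduli at most \(\theta/2\), \(\theta/2\), \(g/(2k)\), respectively.

For \(i<j\), the \((i,j)\) entry of \(\sum_lW_l\trans W_l\) is
\[
(W_0)_{ij}+\theta(W_1)_{ij}+g(W_2)_{ij}+\xi_{ij},
\qquad
\xi_{ij}=\sum_{l=0}^2\sum_{h<i}(W_l)_{hi}(W_l)_{hj}.
\]
For \(i\leq j\) the number \(\xi_{ij}\) involves only earlier rows, and
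\[
\abs{\xi_{ij}}\leq\frac{kg}2+\frac{g^2}{4k}\leq\frac{5g^2}{16k}.
\]
For \(i<j\) write \(E_{ij}-\xi_{ij}=y_0+\theta y_1+gy_2\) in integers with \(\abs{y_0},\abs{y_1}\leq\theta/2\).
Since \(\abs{y_0+\theta y_1}\leq g\leq g^2/(8k)\), we have
\[
\abs{y_2}\leq\Bigl(\frac1{64}+\frac5{16}+\frac18\Bigr)\frac gk<\frac g{2k}.
\]
So we may set \((W_l)_{ij}=y_l\).

At the end, \(E-\sum_lW_l\trans W_l\) is diagonal.
It is nonnegative because \(1+g+g^2+\xi_{ii}<2g^2<2^{11}k\mu\).
By Lagrange's theorem it is the sum of the squares of four diagonal integer matrices.
Stacking the seven matrices gives \(W\).
\end{proof}

The second lemma verifies the hypothesis of (W).

\begin{lemma}
\label{lem:local}
Let \(D,a_1,\dotsc,a_{18}\) be positive integers such that \(\gcd(a_{2i-1},a_{2i})\) divides \(D\) for \(i=1,\dotsc,9\).
Then \(\sum_ia_iy_i^2\) represents every multiple of \(D\) modulo every prime power.
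\end{lemma}
\begin{proof}
Fix a prime \(p\).
Each pair contains a coefficient whose \(p\)-adic valuation is at most that of \(D\).
Five of these nine valuations have the same parity; let \(\nu\) be the largest of the five.
Multiply the corresponding variables by suitable powers of \(p\), and set the others to zero.
This leaves a form \(p^\nu\sum_{i=1}^5u_iy_i^2\) with \(p\nmid u_i\) and \(p^\nu\mid D\).
It suffices to show that \(\sum_iu_iy_i^2\) represents every \(p\)-adic integer.

Start with \(y_1=1\).
If \(p\) is odd, then \(u_2y_2^2+u_3y_3^2\) takes every value modulo \(p\).
If \(p=2\), then \(u_i\equiv\pm1\pmod4\), so the choices \(y_2,y_3,y_4\in\{0,1\}\) give every residue modulo \(4\).
The choice \(y_5\in\{0,2\}\) then gives every residue modulo \(8\).
In both cases Hensel's lemma, applied to \(y_1\), completes the proof.
\end{proof}

\section{Exact orthogonalization}
\label{sec:algorithm}

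In this section an exactly orthonormal dyadic matrix \(U\) is assumed to be given.
Sections~\ref{sec:auxiliary} and~\ref{sec:accuracy} do not rely on it.

A small example shows where half of the digits go.
The nearest point of \(\DD_8^5\) to \((1,1,0,0,0)/\sqrt2\) is \((181,181,0,0,0)/256\), whose squared length falls short of one by \(14/256^2\).
The vector \((181,181,3,2,1)/256\) has length exactly one.
The defect was repaired in directions perpendicular to the target, at a cost equal to its square root.
A general target has no zero entries, so suitable perpendicular directions have to be constructed.

\subsection{Adjusting a Gram matrix}

We round a real matrix in such a way that its Gram matrix can be corrected afterwards, one binary digit at a time.

\begin{lemma}
\label{lem:switch}
Let \(\mu\geq16(k+2)\) be an integer, let \(L\) be the least positive integer with \(2^{L-1}>(1+3kL)\mu\), and let \(m=2kL(k+2)\).
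For every \(C\in\RR^{m\times k}\) with \(\norm C_2\leq\mu\) there is \(C_0\in\ZZ^{m\times k}\) with the following property.
For every symmetric \(E\in\ZZ^{k\times k}\) with \(\norm E_{\max}\leq\mu\) there is \(C_1\in\ZZ^{m\times k}\) such that
\[
C_1\trans C_1=C_0\trans C_0+E,\qquad
\norm{C_0-C}_2+\norm{C_1-C}_2=O(m^2\sqrt\mu).
\]
\end{lemma}
\begin{proof}
The minimality of \(L\) gives \(2^L\leq12kL\mu\).
Put \(w_l=2^{l-1}\) for \(1\leq l<L\), and \(w_L=-2^{L-1}\).
Every integer of modulus less than \(2^{L-1}\) is a subset sum of these weights.

Split the rows into blocks of size \(k+2\), one unprimed and one primed block for each pair \((i,l)\) with \(1\leq i\leq k\) and \(1\leq l\leq L\).
Let \(\tilde C\) be one such block of \(C\).
There is a unit vector \(x\) with last entry zero and \(\tilde C\trans x=0\).
Choose an integer vector \(v\) with last entry one, such that
\[
\norm{v-\sqrt\mu\,x}_\infty\leq2,\qquad \norm v_2^2\equiv w_l\pmod2.
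\]
The parity can be arranged through the first entry.
Then \(\mu/4\leq\norm v_2^2\leq3\mu\) and \(\norm{\tilde C\trans v}_2\leq2\sqrt{k+2}\,\mu\).
Define an integer vector \(\gamma\) by
\[
\gamma=w_le_i\quad\text{(unprimed block)},\qquad
\gamma=\tfrac12\bigl(w_l-\norm v_2^2\bigr)e_i\quad\text{(primed block)}.
\]
The matrix \(\tilde C+v(\gamma-\tilde C\trans v)\trans/\norm v_2^2\) differs from \(\tilde C\) by \(O(kL\sqrt\mu)\), and its transpose maps \(v\) to \(\gamma\).
Round its first \(k+1\) rows to integers with errors at most one, and redefine its last row so that this identity still holds.
The last row is then integral, because the last entry of \(v\) is one, and its entries change by at most \(\norm v_1=O(\sqrt{k\mu})\).
The resulting blocks form \(C_0\), and \(\norm{C_0-C}_{\max}=O(kL\sqrt\mu)\).

Let \(v_{il},v'_{il}\in\ZZ^m\) be the vectors \(v\) of the two blocks \((i,l)\), extended by zeros.
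We seek
\[
C_1=C_0+\sum_{i,l}\bigl(v_{il}y_{il}\trans+z_{il}v'_{il}e_i\trans\bigr),
\]
where \(z_{il}\in\{0,1\}\), and \(y_{il}\in\{0,1\}^k\) vanishes in positions \(1,\dotsc,i\).
Since the blocks are disjoint,
\[
C_1\trans C_1-C_0\trans C_0
=\sum_{i,l}\Bigl(w_l\bigl(e_iy_{il}\trans+y_{il}e_i\trans\bigr)
+w_lz_{il}e_ie_i\trans+\norm{v_{il}}_2^2\,y_{il}y_{il}\trans\Bigr).
\]
For \(i\leq j\), the first two terms contribute to the \((i,j)\) entry the amount \(\sum_lw_l(y_{il})_j\) if \(i<j\), and \(\sum_lw_lz_{il}\) if \(i=j\).
The third term contributes a number in \([0,3kL\mu]\) that depends only on the vectors \(y_{i'l}\) with \(i'<i\).
As \((1+3kL)\mu<2^{L-1}\), we can match the rows of \(E\) in the order \(i=1,\dotsc,k\).
Finally, \(\norm{C_1-C_0}_{\max}\leq\sqrt{3\mu}\), and the norm bound follows from \(\sqrt{mk}\,kL\leq m^2\).
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:exact} applies Lemma~\ref{lem:switch} to the coordinates of \(Q\) along some columns of \(U\).
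The rest of \(Q\) is rescaled and rounded, and the error of that rounding is then cancelled exactly.

\begin{algorithm}[!tb]
\caption{Exact orthogonalization}
\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE \(B\), \(X\), \(U\), \(b\) and \(t\) as in Theorem~\ref{thm:algorithm}.
\ENSURE \(\hat Q\in\DD_t^{n\times k}\) with \(\hat Q\trans B\hat Q=I_k\).
\STATE Set \(N=2^{t-b}\) and \(\delta=n\beta^{1/2}4^b/N\). Choose an integer \(\mu\in[3\delta N^2,4\delta N^2]\), and take \(m\) from Lemma~\ref{lem:switch}.
\STATE Find a factorization \(X=QR\) with \(Q\trans BQ=I_k\) and \(R\) upper triangular.
\label{step:qr}
\STATE Find a set \(J\) of at most \(k\) rows of \(U\trans BQ\) such that every row is a combination of them with coefficients in \([-2,2]\).
\label{step:pivot}
\STATE Let \(S\) consist of \(m\) columns of \(U\) with indices outside \(J\). Set \(\Pi=I_n-SS\trans B\).
\STATE Obtain \(C_0\) from \(C=NS\trans BQ\) by Lemma~\ref{lem:switch}.
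\STATE Set \(\Gamma=I_k-C\trans C/N^2\), \(\Gamma_0=I_k-C_0\trans C_0/N^2\) and \(W=\Pi Q\Gamma^{-1/2}\Gamma_0^{1/2}\).
\STATE Round the entries of \(W\) to multiples of \(4^b/N\), with errors at most \(4^b/N\), and apply \(\Pi\) to the result to obtain \(W_1\).
\label{step:round}
\STATE Obtain \(C_1\) from \(E=N^2(I_k-W_1\trans BW_1)-C_0\trans C_0\) by Lemma~\ref{lem:switch}.
\STATE Return \(\hat Q=W_1+SC_1/N\).
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
There is an absolute constant \(c_1\geq1\) with the following property.
Let \(b\geq0\) and \(t\geq1\) be integers with
\[
\epsilon:=c_1n^5\beta^{1/4}2^{(3b-t)/2}\leq1,
\]
and let \(U\in\DD_b^{n\times25k^2t}\) satisfy \(U\trans BU=I\).
For every rational \(n\times k\) matrix \(X\), Algorithm~\ref{alg:exact} returns, in deterministic polynomial time, a matrix \(\hat Q\in\DD_t^{n\times k}\) such that
\[
\hat Q\trans B\hat Q=I_k,\qquad \norm{X-\hat QR}_B\leq\epsilon\norm X_B.
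\]
\end{theorem}
\begin{proof}
We have \(n^4\sqrt\delta\leq\epsilon/c_1\), so \(\delta\leq1\) and \(2^t\geq N\geq n\geq25k^2t\).
It follows that \(3nN\leq\mu\leq4^{t+1}\) and \(2^{4t-1}>(1+12kt)\mu\).
Hence \(L\leq4t\) and \(m\leq24k^2t\), and \(U\) has enough columns.
Lemma~\ref{lem:switch} applies because \(\norm C_2\leq N\leq\mu\) and \(\mu\geq75k\).

The matrix \(\Pi\) is the \(B\)-orthogonal projector onto the complement of the span of \(S\), and \(\Gamma=(\Pi Q)\trans B(\Pi Q)\).
The columns \(U_J\) of \(U\) lie in the range of \(\Pi\).
For a unit vector \(x\), step~\ref{step:pivot} therefore gives
\[
1-x\trans\Gamma x=\norm{S\trans BQx}_2^2
\leq4mk\norm{U_J\trans BQx}_2^2\leq4mk\,x\trans\Gamma x.
\]
Thus \(\lambda_{\min}(\Gamma)\geq(1+4mk)^{-1}\geq m^{-2}\).
By Lemma~\ref{lem:switch}, \(\norm{\Gamma_0-\Gamma}_2=O(m^2\sqrt\delta)\), which is at most \(m^{-2}/2\) when \(c_1\) is large enough.
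So \(\Gamma_0\) is positive definite.
The perturbation bound for the matrix square root~\cite[Theorem~6.2]{Higham2008} yields
\[
\norm{W-\Pi Q}_B=\norm{\Gamma_0^{1/2}-\Gamma^{1/2}}_2
\leq\frac{\norm{\Gamma_0-\Gamma}_2}{\lambda_{\min}(\Gamma)^{1/2}}
=O(m^3\sqrt\delta).
\]

Since \(4^b\Pi\) is integral, so are \(NW_1\) and \(E\).
We also have \(\Pi W=W\), \(\norm{W_1-W}_B\leq\delta\) and \(W\trans BW=\Gamma_0\preceq I_k\).
Consequently
\[
\norm E_2=N^2\norm{W\trans BW-W_1\trans BW_1}_2\leq3\delta N^2\leq\mu,
\]
and \(C_1\) exists.
The entries of \(\hat Q\) lie in \(\DD_t\), and \(S\trans BW_1=0\) gives
\[
\hat Q\trans B\hat Q=W_1\trans BW_1+(C_0\trans C_0+E)/N^2=I_k.
\]
Moreover, \(\hat Q-Q=(W_1-W)+(W-\Pi Q)+S(C_1-C)/N\) has \(B\)-norm \(O(m^3\sqrt\delta)\), which is at most \(\epsilon\) for large \(c_1\).
The residual bound follows from \(\norm R_2=\norm X_B\).

It remains to bound the running time.
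In step~\ref{step:qr} we use rational Gram--Schmidt without normalization, replacing dependent columns by coordinate vectors.
This gives a rational matrix of polynomial size that equals \(Q\) up to a column scaling.
The set \(J\) and the null spaces in Lemma~\ref{lem:switch} do not depend on that scaling, so they are found by rational arithmetic.
To find \(J\), start with any row basis and exchange a row whenever a coefficient exceeds \(2\) in modulus, as in~\cite{GE1996}.
Each exchange at least doubles a nonzero minor, so there are polynomially many exchanges.
The irrational quantities are \(\beta\), square roots of positive rationals, and square roots of matrices with eigenvalues in \([m^{-2}/2,1]\).
They enter the output only through roundings whose tolerances exceed what nearest rounding needs, so polynomially many bits of them suffice.
\end{proof}

For \(B=I_n\) the columns of the identity serve as \(U\), with \(b=0\).
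An initial basis is also immediate for a sparse dyadic matrix with unit diagonal.
After scaling, its diagonal entries equal \(4^b\), and we may take the vectors \(2^{-b}e_j\) with \(j\) in an independent set of its graph, provided that this set is large enough.

\section{Construction of an auxiliary basis}
\label{sec:auxiliary}

We now drop the assumption that a long initial basis is given, and reduce the dimension to \(O(k)\).
The vectors in Lemma~\ref{lem:switch} are so long that each of them can be used only with coefficients \(0\) and \(1\).
We need much shorter integer vectors that are still almost perpendicular to the target.
They must also be exactly \(B\)-orthogonal and have prescribed lengths.

The first step finds a lattice of short vectors on which the quadratic form has no unexpected common divisor.

\begin{lemma}
\label{lem:lattice}
Let \(\ell\) and \(r\) be positive integers with \(n>8\ell r\).
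Let \(M\geq2n\), and let \(A\in\RR^{r\times n}\) satisfy \(\norm A_{\max}\leq M\).
There is a nonzero lattice \(\Lambda\subset\ZZ^n\) with a basis whose vectors satisfy
\[
\abs x_A:=\max\{\norm x_\infty,M^2\norm{Ax}_\infty\}\leq nM^{1/\ell},
\]
and such that \(\gcd\{x\trans Bx:x\in\Lambda\}\) divides \(2d_{8\ell r+1}\).
\end{lemma}
\begin{proof}
The successive minima of \(\abs\cdot_A\) are at least one.
By (V), their product is at most \((1+n^2M^6)^{r/2}\leq M^{4r}\).
For \(j=4\ell r\) we obtain \(\lambda_{n-j}^j\leq M^{4r}\), that is, \(\lambda_{n-j}\leq M^{1/\ell}\).
Take \(n-j\) independent integer vectors of norm at most \(M^{1/\ell}\), and let \(\Lambda\) consist of all integer points in their real span.
By reduction to triangular form, \(\Lambda\) has a basis consisting of combinations of these vectors with coefficients in \([0,1]\).
This proves the norm bound.

Let \(g_0\) be the greatest common divisor of the entries of the Gram matrix of this basis.
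The basis extends to a basis of \(\ZZ^n\).
In the extended basis, \(B\) becomes a matrix \(B'\) with the same invariant factors, whose leading block of order \(n-j\) vanishes modulo \(g_0\).
Let \(\mathcal G\) be the subgroup of \((\ZZ/g_0\ZZ)^n\) generated by the columns of \(B'\).
It is contained in the group generated by the last \(j\) columns and the last \(j\) coordinate vectors, so it can be generated by \(2j\) elements.

On the other hand, \(\mathcal G\cong\bigoplus_id_i(\ZZ/g_0\ZZ)\).
If \(g_0\nmid d_{2j+1}\), then one prime divides the orders of all of the first \(2j+1\) summands, and \(\mathcal G\) needs at least \(2j+1\) generators.
Hence \(g_0\mid d_{2j+1}\).
By polarization, the greatest common divisor of the values \(x\trans Bx\) on \(\Lambda\) divides \(2g_0\).
\end{proof}

We can now build the auxiliary basis.
Its vectors have two squared lengths, \(Ds\) and \(D(s+1)\).
Since \(s\) and \(s+1\) are coprime, the defect that these vectors absorb will only have to be divisible by \(D\).

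\begin{lemma}
\label{lem:auxiliary}
There is an absolute positive integer \(c_0\) with the following property.
Let \(n\geq c_0r\), \(D=2d_{c_0r}\) and \(M\geq(nD\beta)^{c_0}\).
For every \(F\in\RR^{r\times n}\) with \(\norm F_{\max}\leq M\) there are a positive integer \(s\) and \(V\in\ZZ^{n\times2r}\) such that
\[
V\trans BV=D\diag\bigl(sI_r,(s+1)I_r\bigr),\qquad
D(s+1)\leq M^{1/12},\qquad
\norm{FV}_{\max}\leq M^{-1}.
\]
\end{lemma}
\begin{proof}
Let \(\ell=2400\), and take an integer \(c_0>\max\{160\ell,c_{\mathrm W}\}\).
Put \(h=M^{1/\ell}\) and \(s=\lceil h^{199}\rceil\).
Then \(h\geq nD\beta\geq c_0\) and \(D(s+1)\leq h^{200}=M^{1/12}\).

We construct the columns of \(V\) one at a time, each with entries of modulus at most \(h^{109}\).
For each new column we first choose nonzero integer vectors \(x_1,\dotsc,x_{18}\) in order, with entries of modulus at most \(h^8\), and write \(a_i=x_i\trans Bx_i\).

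To choose \(x_i\), form a matrix \(A\) from the rows of \(F\), the rows \(v\trans B\) for the columns \(v\) already constructed, and the rows \(x_j\trans B\) for \(j<i\).
Add zero rows so that there are \(20r\) in all.
Since \(n\beta h^{109}\leq M\), we have \(\norm A_{\max}\leq M\).
Lemma~\ref{lem:lattice} gives a lattice \(\Lambda\) with a basis satisfying \(\abs x_A\leq nh\leq h^2\).
The number \(g=\gcd\{x\trans Bx:x\in\Lambda\}\) divides \(D\), because \(160\ell r+1\leq c_0r\).

If \(i\) is odd, let \(x_i\) be any vector of this basis.
Then \(a_i\leq n\beta h^4\leq h^5\).

If \(i\) is even, note that \(x\trans Bx/g\) is a polynomial with integer coefficients in the coordinates of \(x\in\Lambda\), and that no prime divides all of its values.
By the Chinese remainder theorem there is \(x_i\in\Lambda\), with coordinates in \(\{1,\dotsc,a_{i-1}\}\), for which \(a_i/g\) is coprime to \(a_{i-1}\).
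Then
\[
\gcd(a_{i-1},a_i)\mid D,\qquad \abs{x_i}_A\leq nh^7\leq h^8,\qquad a_i\leq h^{17}.
\]

In both cases \(\norm{Ax_i}_\infty\leq h^8/M^2<1\).
So every integer row of \(A\) annihilates \(x_i\).
The vectors \(x_i\) are therefore exactly \(B\)-orthogonal to one another and to the earlier columns of \(V\).

Let \(a\in\{Ds,D(s+1)\}\) be the required squared length of the new column.
We have \(a_1\dotsm a_{18}\leq h^{198}\) and \(a>c_{\mathrm W}h^{198}\).
By Lemma~\ref{lem:local} and (W), \(a=\sum_ia_iy_i^2\) for some integers \(y_i\), and \(\abs{y_i}\leq h^{100}\).
The vector \(v=\sum_iy_ix_i\) is \(B\)-orthogonal to the earlier columns, and
\[
v\trans Bv=a,\qquad \norm v_\infty\leq18h^{108}\leq h^{109},\qquad
\norm{Fv}_\infty\leq h^{109}/M^2\leq M^{-1}.
\]
We take it as the new column.
\end{proof}

Repeated use of Siegel's lemma to build orthogonal vectors of small height is a known technique; see~\cite{Fukshansky2007}.
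In Lemma~\ref{lem:auxiliary} the heights stay bounded from one column to the next, because each constraint is paid for with a fixed number of extra dimensions.
This is why a dimension linear in \(r\) suffices.

\section{Attainable accuracy}
\label{sec:accuracy}

From now on \(c=7c_0\).
When \(n\geq ck\) we put
\[
D=2d_{ck}.
\]
Thus \(D=2\) if \(B\) has rank at least \(ck\) modulo every prime.
In general \(d_{ck}^{\,n-ck+1}\leq\det B\leq\beta^n\), so that
\begin{equation}
\label{eq:D}
D\leq2\beta^2\qquad\text{if \(n\geq2ck\)}.
\end{equation}

\subsection{Approximation with a prescribed Gram matrix}

The following theorem is our main result.
It is proved in the Appendix from Lemmas~\ref{lem:gram} and~\ref{lem:auxiliary}.

\begin{theorem}
\label{thm:main}
Let \(B\in\ZZ^{n\times n}\) and \(T\in\ZZ^{k\times k}\) be symmetric positive definite, with \(n\geq ck\).
Let \(q\) be a positive integer, and put
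\[
\tau=\norm T_2^{1/2},\qquad \sigma=128\,kD^{1/2}\beta^{1/4}\,q\,\tau^{1/2}.
\]
Assume that
\[
\tau\geq(nD\beta)^c,\qquad q\leq\tau^{1/4},\qquad \lambda_{\min}(T)\geq\sigma^2,
\]
and that \(Z_*\in\ZZ^{n\times k}\) satisfies \(Z_*\trans BZ_*\equiv T\pmod{q^2D}\).
Then for every \(Y\in\RR^{n\times k}\) with \(Y\trans BY=T\) there is \(Z\in\ZZ^{n\times k}\) such that
\[
Z\trans BZ=T,\qquad Z\equiv Z_*\pmod q,\qquad \norm{Z-Y}_B\leq3\sigma.
\]
\end{theorem}

For \(k=1\) the distance is of order \(qT^{1/4}\).
This is the optimal scale of~\cite[Theorem~1.2]{Sardari2019}, without the arbitrarily small loss in the exponent.
That theorem needs only five variables and allows larger moduli, so neither result contains the other.

\subsection{Exactly orthonormal QR factorizations}

Taking \(T=4^tI_k\) shows that the lack of an initial basis is the only obstruction to exact orthogonalization of tall-skinny matrices.

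\begin{theorem}
\label{thm:qr}
Let \(B\in\ZZ^{n\times n}\) be symmetric positive definite, with \(n\geq ck\).
The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a dyadic \(n\times k\) matrix \(U\) with \(U\trans BU=I_k\).
\item[(ii)] The congruence \(U\trans BU\equiv I_k\pmod p\) is solvable for every odd prime \(p\) dividing \(D\).
\item[(iii)] For every integer \(t\geq c\log_2(nD\beta)\) and every \(X\in\RR^{n\times k}\), there are \(\hat Q\in\DD_t^{n\times k}\) and an upper triangular \(R\in\RR^{k\times k}\) with
\[
\hat Q\trans B\hat Q=I_k,\qquad
\norm{X-\hat QR}_B\leq384\,kD^{1/2}\beta^{1/4}\,2^{-t/2}\norm X_B.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and reduction modulo \(p\) shows that (i) implies (ii).

Assume (ii).
If \(U\trans BU=I_k+p^jE\) and \(2\iota\equiv1\pmod{p^j}\), then \(U(I_k-p^j\iota E)\) solves the congruence modulo \(p^{2j}\).
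Hence there is a solution \(U\) modulo the odd part of \(D\).
Choose \(Z_*\) congruent to \(2^tU\) modulo the odd part of \(D\), and to zero modulo the largest power of two dividing \(D\).
That power divides \(4^t\), so \(Z_*\trans BZ_*\equiv4^tI_k\pmod D\).

Let \(X=QR\) be an exact factorization with \(Q\trans BQ=I_k\).
Apply Theorem~\ref{thm:main} with \(T=4^tI_k\), \(q=1\) and \(Y=2^tQ\).
The condition on \(\lambda_{\min}(T)\) reads \(2^t\geq2^{14}k^2D\beta^{1/2}\), and it follows from the bound on \(t\).
Then \(\hat Q=2^{-t}Z\) satisfies (iii), because \(\norm R_2=\norm X_B\).
\end{proof}

Together with~\eqref{eq:D}, this proves~\eqref{eq:summary}.
Condition (ii) is mild.
Modulo an odd prime, a nondegenerate form is equivalent to one of the shape \(\diag(1,\dotsc,1,a)\).
The condition therefore holds at \(p\) if \(B\) has rank greater than \(k\) modulo \(p\), and it fails if that rank is less than \(k\).

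The parameter \(t\) counts fractional bits only.
As for any \(B\)-orthonormal matrix, the entries of \(\hat Q\) are bounded by \(\norm{B^{-1}}_2^{1/2}\), so the conditioning of \(B\) can still affect their integer parts.
For \(B=I_n\), the entries are floating-point numbers with \(t\)-bit significands.

\subsection{Optimality of the exponent}

Integer points on a quadric avoid certain regions near a rational direction of small height.
This repulsion goes back to Wright; see~\cite[Sections~1.2 and~2]{Sardari2019}.
The following version also covers approximate orthogonality.

\begin{theorem}
\label{thm:lower}
Let \(B\in\ZZ^{n\times n}\) be symmetric positive definite, with \(n\geq2\) and \(1\leq k\leq n\), and let \(\eta=B_{11}^{-1/2}2^{-t}\leq1/8\).
There is \(X\in\RR^{n\times k}\) with \(X\trans BX=I_k\) such that every \(\hat Q\in\DD_t^{n\times k}\) and every upper triangular \(R\) satisfy
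\[
\norm{\hat Q\trans B\hat Q-I_k}_2>\eta/4
\qquad\text{or}\qquad
\norm{X-\hat QR}_B>\sqrt\eta/9.
\]
For \(B=I_n\) the same holds for all binary floating-point matrices \(\hat Q\) with \(t\)-bit significands.
\end{theorem}
\begin{proof}
Put \(a=B_{11}^{-1/2}e_1\), and let \(\gamma\in(1-2\eta,1-\eta]\) be an odd multiple of \(\eta/2\).
Choose \(X\) so that its first column \(x\) satisfies \(a\trans Bx=\gamma\).
Let \(\hat q\) be the first column of \(\hat Q\).
Since \(a\trans B\hat q\in\eta\ZZ\), both of the numbers \(\pm a\trans B\hat q\) differ from \(\gamma\) by at least \(\eta/2\).
This remains true in the floating-point case, where the first entry of \(\hat q\) either is a multiple of \(2^{-t}\) or has modulus less than \(1/2\).

Suppose that the loss of orthogonality is at most \(\eta/4\).
Then \(\bigl\lvert\norm{\hat q}_B-1\bigr\rvert\leq\eta/4\).
Let \(y=\pm\hat q/\norm{\hat q}_B\), with the sign chosen so that \(x\trans By\geq0\).
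We obtain \(\abs{a\trans By-\gamma}\geq\eta/4\).

Write \(y=\sqrt{1-\zeta^2}\,x+\zeta z\), where \(\zeta\geq0\) and \(z\) is a \(B\)-unit vector that is \(B\)-orthogonal to \(x\).
Since \(\abs{a\trans Bz}\leq\sqrt{1-\gamma^2}\leq2\sqrt\eta\), we have
\[
\eta/4\leq\zeta^2+2\sqrt\eta\,\zeta.
\]
As \(1/81+2/9<1/4\), this forces \(\zeta>\sqrt\eta/9\).
Finally, \(\zeta\) is the distance from \(x\) to the line through \(\hat q\), so \(\norm{X-\hat QR}_B\geq\norm{x-\hat qR_{11}}_B\geq\zeta\).
\end{proof}

For fixed \(B\) and \(k\) satisfying the conditions of Theorem~\ref{thm:qr}, exact orthogonality with worst-case residual \(\epsilon\) thus takes \(2\log_2(1/\epsilon)\) fractional bits, up to a term that stays bounded as \(\epsilon\to0\).
Requiring a loss of orthogonality of at most \(\eta/4\) already costs half of the digits of the residual.
Requiring no loss at all costs only a further constant factor.

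\section{Concluding remarks}
\label{sec:conclusions}

For an integral inner product and \(n\geq ck\), one exactly orthonormal dyadic set of \(k\) vectors guarantees such sets near every orthonormal basis of \(k\) vectors, and the worst-case distance with \(t\) fractional bits is of exact order \(2^{-t/2}\).
The same construction approximates real solutions of \(Z\trans BZ=T\) by integer ones, under the hypotheses of Theorem~\ref{thm:main}.

Several questions remain open.
We have not tried to reduce \(c\), and the proof does not reach nearly square matrices.
The prefactors in the upper and lower bounds do not match in their dependence on \(k\) and \(B\).
Theorem~\ref{thm:main} is an existence statement.
Our polynomial time algorithm needs \(n\geq25k^2t\) and a given initial basis, and we have no efficient construction of such a basis with short entries for a general dense \(B\).

\section*{Appendix---Proof of Theorem~\ref{thm:main}}

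Put \(P=q^2D\) and \(\rho=q\tau^{1/2}\), so that \(\sigma^2=2^{14}k^2P\beta^{1/2}\tau\).
We may assume that the entries of \(Z_*\) lie in \([0,P)\).
The lower bound on \(\tau\) implies
\begin{equation}
\label{eq:room}
\max\{nD\beta,\ 2n^2\beta^{1/2},\ 2^{12}k^4\}\leq\tau^{1/12}.
\end{equation}
We shrink \(Y\) slightly, round it in the orthogonal complement of an auxiliary basis, and then restore the missing part of the Gram matrix along that basis.

\paragraph{The auxiliary basis.}
Let \(Q=YT^{-1/2}\) and \(G=Q\trans B\).
Then \(Q\trans BQ=I_k\), the matrix \(G\) has rank \(k\), and \(\norm G_2\leq\beta^{1/2}\).
Let \(I_J\) consist of \(k\) columns of \(I_n\) chosen to maximize \(\abs{\det(GI_J)}\).
By Cramer's rule,
\begin{equation}
\label{eq:maxvol}
G=(GI_J)K,\qquad \norm K_{\max}\leq1.
\end{equation}
Stack \(G\), \(Z_*\trans B\), \(I_J\trans B\) and \(4k\) zero rows to form \(F\).
Its entries have modulus at most \(n\beta P\leq nD\beta\,\tau^{1/2}\leq\tau\).
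Lemma~\ref{lem:auxiliary}, with \(r=7k\) and \(M=\tau\), gives \(s\) and \(V=[V_1,V_2]\), where each block has \(7k\) columns.
Define
\[
\Pi=I_n-V(V\trans BV)^{-1}V\trans B,\qquad \omega=Ds(s+1).
\]
Then \(\Pi\) is a \(B\)-orthogonal projector, \(\omega\Pi\) is integral, and
\begin{equation}
\label{eq:omega}
P\omega=q^2D^2s(s+1)\leq q^2\tau^{1/6}.
\end{equation}
The integer matrices \(Z_*\trans BV\) and \(I_J\trans BV\) have entries of modulus at most \(1/\tau\), so they vanish.
Also \(\norm{GV}_2\leq\sqrt{14}\,k/\tau\) and \(V\trans BV\succeq I\).
Therefore
\begin{equation}
\label{eq:projector}
\Pi Z_*=Z_*,\qquad \Pi I_J=I_J,\qquad \norm{(I_n-\Pi)Q}_B\leq4k/\tau.
\end{equation}

\paragraph{Rounding.}
Let \(Y_0=Q(T-\sigma^2I_k)^{1/2}\).
Then
\[
\norm{Y-Y_0}_B=\norm{T^{1/2}-(T-\sigma^2I_k)^{1/2}}_2\leq\sigma.
\]
Choose \(Z_0\equiv Z_*\pmod{P\omega}\) with \(\norm{Z_0-Y_0}_{\max}\leq P\omega\).
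This rounding is too coarse along \(Q\), and we correct it in the rows \(J\).
Let \(C\) be an integer matrix nearest to \(-K(Z_0-Y_0)/P\), entry by entry, and put
\[
\Delta=Z_0+PI_JC-Y_0.
\]
By~\eqref{eq:maxvol}, \(G\Delta=GI_J\bigl(K(Z_0-Y_0)+PC\bigr)\).
The last factor is a \(k\times k\) matrix with entries of modulus at most \(P/2\), so
\begin{equation}
\label{eq:linear}
\norm{Y_0\trans B\Delta}_2\leq\tau\norm{G\Delta}_2\leq\tfrac12kP\beta^{1/2}\tau.
\end{equation}
Moreover, \(\norm\Delta_{\max}\leq(n+1)P\omega+P/2\leq2nP\omega\).
By~\eqref{eq:room}, \eqref{eq:omega} and \(q\leq\tau^{1/4}\),
\[
\norm\Delta_B\leq2n^2\beta^{1/2}q^2\tau^{1/6}\leq q^2\tau^{1/4}\leq\rho.
\]

Now set
\[
Z_1=\Pi(Y_0+\Delta),\qquad H=(I_n-\Pi)(Y_0+\Delta).
\]
We have \(Y_0+\Delta=Z_*+(Z_0-Z_*)+PI_JC\).
By~\eqref{eq:projector} and the integrality of \(\omega\Pi\), the matrix \(Z_1\) is integral and \(Z_1\equiv Z_*\pmod P\).
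By~\eqref{eq:projector} again, \(\norm H_B\leq4k+\rho\leq2\rho\).

The defect \(E=T-Z_1\trans BZ_1\) is therefore divisible by \(P\).
Since \(Z_1\trans BH=0\),
\[
E=\sigma^2I_k-Y_0\trans B\Delta-\Delta\trans BY_0-\Delta\trans B\Delta+H\trans BH,
\]
and~\eqref{eq:linear} gives
\begin{equation}
\label{eq:defect}
\norm{E-\sigma^2I_k}_2\leq kP\beta^{1/2}\tau+5\rho^2.
\end{equation}

\paragraph{Absorbing the defect.}
Choose a symmetric integer matrix \(E_2\equiv E/P\pmod s\) with off-diagonal entries in \([0,s)\) and diagonal entries in \([2^{11}k^4s,\,2^{11}k^4s+s)\).
Lemma~\ref{lem:gram}, with \(\mu=k^3s\), gives \(E_2=W_2\trans W_2\) with \(W_2\in\ZZ^{7k\times k}\).
By the choice of \(E_2\), the equation
\[
E=PsE_1+P(s+1)E_2
\]
defines a symmetric integer matrix \(E_1\).

From~\eqref{eq:room} and~\eqref{eq:omega} we get \(P(s+1)\norm{E_2}_{\max}\leq2^{12}k^4q^2\tau^{1/6}\leq\rho^2\).
Since \(D\geq2\), we also have \(6\rho^2\leq3P\tau\).
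Thus~\eqref{eq:defect} yields
\[
\norm{PsE_1-\sigma^2I_k}_{\max}\leq kP\beta^{1/2}\tau+6\rho^2
\leq4kP\beta^{1/2}\tau=\frac{\sigma^2}{2^{12}k}.
\]
Put \(\mu=4k\beta^{1/2}\tau/s\), which is at least \(\tau^{11/12}\geq k^3\).
The off-diagonal entries of \(E_1\) have modulus at most \(\mu\), and its diagonal entries are at least \((2^{12}k-1)\mu\geq2^{11}k\mu\).
Lemma~\ref{lem:gram} gives \(E_1=W_1\trans W_1\) with \(W_1\in\ZZ^{7k\times k}\).

Finally, let
\[
Z=Z_1+qV_1W_1+qV_2W_2.
\]
Then \(Z\) is integral and \(Z\equiv Z_*\pmod q\).
The three summands are mutually \(B\)-orthogonal, so
\[
Z\trans BZ=Z_1\trans BZ_1+PsE_1+P(s+1)E_2=T.
\]
By~\eqref{eq:defect}, \(\norm{Z-Z_1}_B=\norm E_2^{1/2}\leq\sqrt2\,\sigma\).
Also \(\norm{Z_1-Y_0}_B=\norm{\Delta-H}_B\leq3\rho\leq3\sigma/128\).
Hence
\[
\norm{Z-Y}_B\leq\bigl(\sqrt2+3/128+1\bigr)\sigma\leq3\sigma,
\]
as claimed. \qed

\end{document}
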